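\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\title{Surjectivity for Star-Monotone Operators:\\ One Proof for Four Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The proximal steps of a set-valued operator $T$ exist from every starting point exactly when $\Id+cT$ is onto. Brito, Lara and Yuan established this, for all $c>0$, for star-monotone operators on a real Hilbert space under any of four incomparable sets of topological assumptions. They treat the four cases one by one, using Schaefer's theorem, a set-valued Leray--Schauder principle, Michael's selection theorem and a Galerkin limit. We prove the full theorem by one short argument that uses no infinite-dimensional fixed point theorem. After a selection in the lower semicontinuous cases, Brouwer's theorem gives Galerkin solutions, and a single orthogonality identity shows that their weak cluster points are exact solutions.
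\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an operator $T:H\rightrightarrows H$ on a real Hilbert space $H$. A proximal step from $p\in H$ with parameter $c>0$ is a solution $x$ of
\begin{equation}\label{eq:step}
 p\in x+cT(x).
\end{equation}
When $T$ is maximally monotone, a solution exists by Minty's theorem \cite{Minty}. Brito, Lara and Yuan \cite{BLY} assume instead that $T$ has a zero $x^\ast$ for which
\begin{equation}\label{eq:star}
 \ip{u}{x-x^\ast}\geq0,\qquad\forall\,x\in H,\ \forall\,u\in T(x).
\end{equation}
Their main result \cite[Theorem~3.1]{BLY}, recalled below as Theorem~\ref{thm:main}, solves \eqref{eq:step} for all $p$ and $c$ in each of four topological frameworks, labelled (Z1)--(Z4). It is the existence result on which their study of the proximal point algorithm rests.

None of the frameworks contains another \cite[Proposition~3.9]{BLY}, and the original proof, the only one we know of, has four parts. For (Z1) it applies Schaefer's theorem to a continuous selection. For (Z2) it does the same after composing with a retraction. For (Z3) it invokes a Leray--Schauder principle for set-valued maps. For (Z4) it applies case (Z3) in every finite-dimensional subspace and passes to a weak limit. Our observation is that this limit, which is needed for (Z4) in any event, also settles the other three cases. The fixed point theorems in Banach spaces can then be removed, and what remains is a few lines from Brouwer's theorem.

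The techniques involved are not new. Galerkin approximation over all finite-dimensional subspaces is the method of Minty and Browder. Br\'ezis \cite{Brezis} introduced operators of type $M$ and proved existence theorems for them, and set-valued operators of this type are treated in \cite{Gupta,Kenmochi}. Gluing separating vectors by a partition of unity before applying Brouwer's theorem is a device of Browder \cite{Browder68}. Florenzano used it for a form of the Gale--Nikaid\^o--Debreu lemma that contains our finite-dimensional step (see \cite[Section~3.1]{GLPT}); we prove that step in full. The two choices of topology in Michael's theorem, and the Galerkin net for (Z4), are taken from \cite{BLY}.

\medskip

{\bf Contributions:}
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
 \item \emph{One argument.} The four frameworks share the same approximate solutions and the same limit. The identity \eqref{eq:key} gives norm convergence under (Z1)--(Z3) and the inequality required by Condition $(M)$ under (Z4).
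 \item \emph{Fewer tools.} Apart from basic Hilbert space theory, we use only Brouwer's theorem and, for (Z1) and (Z2), Michael's theorem. The first cannot be avoided, since it follows from the result being proved (Remark~\ref{rem:brouwer}).
 \item \emph{A local form.} The proof needs a sign condition on just one sphere, so it covers star hypomonotone operators with no change (Corollary~\ref{cor:sphere}).
\end{enumerate}

Definitions and the two quoted theorems are in Section~\ref{sec:prelim}. Section~\ref{sec:main} contains the proof, a comparison with the original one, and the local form. Section~\ref{sec:concl} sums up.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

The space $H$ need not be separable. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence, and $B(x,r)$ and $\overline B(x,r)$ for open and closed balls. We use three standard facts: closed balls are weakly compact; the weak and norm topologies agree on a norm compact set; and the orthogonal projection $P_E$ onto a finite-dimensional subspace $E$ is continuous from the weak topology to the norm topology. The terminology below agrees with \cite{BLY}.

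\begin{definition}[Semicontinuity and compactness]
A map $S:X\rightrightarrows Y$ between topological spaces is \emph{lower semicontinuous} if $\{x: S(x)\cap V\neq\emptyset\}$ is open for each open $V\subset Y$. It is \emph{upper semicontinuous} if $\{x: S(x)\subset V\}$ is open for each such $V$. Subsets of $H$ carry the norm topology by default, and a prefix such as ``norm-to-weak'' names the topologies of $X$ and $Y$, in that order. We call $T:H\rightrightarrows H$ \emph{compact on bounded sets} if $T(A):=\bigcup_{x\in A}T(x)$ has norm compact closure whenever $A$ is bounded.
\end{definition}

\begin{definition}[Condition $(M)$]
We say that \emph{Condition $(M)$} holds for $T:H\rightrightarrows H$ if $u\in T(x)$ whenever there are nets $x_\alpha\rightharpoonup x$ and $u_\alpha\rightharpoonup u$ with $u_\alpha\in T(x_\alpha)$ and $\limsup_\alpha\ip{u_\alpha}{x_\alpha}\leq\ip{u}{x}$.
\end{definition}

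\begin{definition}[Star monotonicity \cite{BLY,KL}]
We call $T:H\rightrightarrows H$ \emph{star-monotone at $x^\ast$} if $0\in T(x^\ast)$ and \eqref{eq:star} holds. For $\gamma>0$, we call it \emph{star $\gamma$-hypomonotone at $x^\ast$} if $\ip{u}{x-x^\ast}\geq-\gamma\norm{x-x^\ast}^2$ whenever $u\in T(x)$.
\end{definition}

Two classical theorems are quoted without proof.

\begin{theorem}[Brouwer \cite{Brouwer}]\label{thm:brouwer}
A continuous map of a closed ball of a finite-dimensional Euclidean space into itself has a fixed point.
\end{theorem}

\begin{theorem}[Michael {\cite[Theorem $3.2''$]{Michael}}]\label{thm:michael}
Let $X$ be a paracompact Hausdorff space, for example a metric space or a compact Hausdorff space. Let $S:X\rightrightarrows H$ be lower semicontinuous, with nonempty closed convex values. Then there is a continuous $s:X\to H$ such that $s(x)\in S(x)$ for all $x\in X$.
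\end{theorem}

\section{The Zarantonello-type Theorem}\label{sec:main}

\subsection{Surjectivity in the Four Frameworks}

\begin{theorem}[{\cite[Theorem~3.1]{BLY}}]\label{thm:main}
Suppose that $T:H\rightrightarrows H$ is star-monotone at $x^\ast\in H$, that its values are nonempty, closed and convex, and that it has one of the following properties:
\begin{enumerate}[label=\textnormal{(Z\arabic*)},leftmargin=2.8em]
 \item it is lower semicontinuous and compact on bounded sets;
 \item it is weak-to-norm lower semicontinuous;
 \item it is upper semicontinuous and compact on bounded sets;
 \item it is norm-to-weak upper semicontinuous, its values are weakly compact, and Condition $(M)$ holds.
\end{enumerate}
Then $\ran(\Id+cT)=H$ for all $c>0$.
\end{theorem}

\begin{proof}
Given $p\in H$ and $c>0$, take $R>\norm{p-x^\ast}$ and put $K:=\overline B(x^\ast,R)$. If $\norm{x-x^\ast}=R$, then $\ip{p-x}{x-x^\ast}\leq R\norm{p-x^\ast}-R^2\leq0$. Hence, by \eqref{eq:star},
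\begin{equation}\label{eq:sphere}
 \ip{p-x-cu}{x-x^\ast}\leq0\qquad\text{whenever }\norm{x-x^\ast}=R\text{ and }u\in T(x).
\end{equation}

\medskip
\noindent\emph{Step 1: Selection.}
Under (Z3) or (Z4), let $S$ be the restriction of $T$ to $K$. Otherwise, let $S(x):=\{s(x)\}$, where $s$ is the selection of $T$ given by Theorem~\ref{thm:michael} on $K$, with the norm topology under (Z1) and the weak topology under (Z2). Either way, $s$ is norm continuous. Its range is relatively norm compact: it lies in $T(K)$ under (Z1), and it is a continuous image of a compact space under (Z2). Thus, under (Z1)--(Z3),
\begin{equation}\label{eq:compact}
 S\text{ is upper semicontinuous and }\overline{S(K)}\text{ is norm compact}.
\end{equation}
In all four cases, therefore, $S:K\rightrightarrows H$ is norm-to-weak upper semicontinuous, and $S(x)$ is a nonempty weakly compact convex subset of $T(x)$.

\medskip
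\noindent\emph{Step 2: Finite dimensions.}
Let $E$ be a finite-dimensional linear subspace of $H$ containing $x^\ast$. We claim that there exist
\begin{equation}\label{eq:galerkin}
 x_E\in K\cap E\quad\text{and}\quad u_E\in S(x_E)\quad\text{with}\quad p-x_E-cu_E\perp E.
\end{equation}
If not, each $z\in K\cap E$ lies outside the compact convex set $P_E(p-cS(z))$. Strict separation in $E$ gives $v_z\in E$ and $t_z\in\R$ such that, for $x=z$,
\[
 \ip{x}{v_z}<t_z<\ip{p-cu}{v_z},\qquad\forall\,u\in S(x).
\]
The second inequality says that $S(x)$ lies in a fixed weakly open half-space. So both inequalities persist for all $x\in K\cap B(z,\delta_z)$, for some $\delta_z>0$. Choose a finite set $F$ of centers $z$ whose balls cover the compact set $K\cap E$, and define a continuous map $v:K\cap E\to E$ by
\[
 v(x):=\sum_{z\in F}\max\{0,\delta_z-\norm{x-z}\}\,v_z.
\]
Then $\ip{p-x-cu}{v(x)}>0$ for all $x\in K\cap E$ and $u\in S(x)$; in particular, $v$ never vanishes. By Theorem~\ref{thm:brouwer}, the map $x\mapsto x^\ast+Rv(x)/\norm{v(x)}$ has a fixed point $x$ in the ball $K\cap E$. There $\norm{x-x^\ast}=R$ and $x-x^\ast$ is a positive multiple of $v(x)$, which contradicts \eqref{eq:sphere}.

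\medskip
\noindent\emph{Step 3: The limit.}
Direct the subspaces $E$ by inclusion. As $K$ is weakly compact, $x_E\rightharpoonup x\in K$ along a subnet, along which all limits below are taken. Put $u:=(p-x)/c$. It remains to show that $u\in T(x)$. Substituting $p=x+cu$ in \eqref{eq:galerkin} gives
\[
 c\ip{u_E-u}{h}=-\ip{x_E-x}{h},\qquad\forall\,h\in E.
\]
Each fixed $h\in H$ eventually belongs to $E$, so $u_E\rightharpoonup u$. Eventually $x\in E$ as well, and then the choice $h=x_E-x$ yields
\begin{equation}\label{eq:key}
 c\ip{u_E-u}{x_E-x}=-\norm{x_E-x}^2.
\end{equation}

Under (Z1)--(Z3), the $u_E$ lie in a norm compact set by \eqref{eq:compact}, so $u_E\to u$. By \eqref{eq:key}, $\norm{x_E-x}\leq c\norm{u_E-u}\to0$. Upper semicontinuity now gives $\dist(u_E,S(x))\to0$, and $S(x)$ is closed, so $u\in S(x)\subset T(x)$.

Under (Z4), the left side of \eqref{eq:key} being nonpositive, we have
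\[
 \ip{u_E}{x_E}\leq\ip{u_E}{x}+\ip{u}{x_E-x}\longrightarrow\ip{u}{x},
\]
and $u\in T(x)$ by Condition $(M)$.
\end{proof}

\subsection{Comparison and Sharpness}

The table shows where each ingredient enters the two proofs.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Ingredient & Proof in \cite{BLY} & Proof above\\
\hline
Schaefer's theorem & (Z1), (Z2) & not used\\
Set-valued Leray--Schauder principle & (Z3), (Z4) & not used\\
Retraction onto a ball, with a second bound & (Z2) & not used\\
Weak compactness of images of compact sets & (Z4) & not used\\
Translation invariance of Condition $(M)$ & (Z4) & not used\\
Michael's theorem & (Z1), (Z2) & (Z1), (Z2)\\
Galerkin limit & (Z4) & once, for all cases\\
Brouwer's theorem & behind rows 1 and 2 & once, directly\\
\hline
\end{tabular}
\end{center}

The theorems in the first two rows are normally obtained from Brouwer's theorem, or from the Brouwer degree, by finite-dimensional approximations and limits of their own. The original proof thus carries those limits in addition to its Galerkin limit. In the proof above, Step~3 is the only passage from finite to infinite dimensions.

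\begin{remark}[Why incomparability is no obstacle]
An operator satisfying (Z3) may fail Condition $(M)$ \cite[Proposition~3.9]{BLY}, so the statement for (Z4) does not cover it. The Galerkin net, however, comes from $\Id+cT$, and the identity operator contributes the term $\norm{x_E-x}^2$ to \eqref{eq:key}. Case (Z4) uses only the sign of this term, while the other cases use its size. The same mechanism places compact perturbations of the identity in the class $(S)_+$ (see \cite{Browder83}).
\end{remark}

\begin{remark}[Brouwer's theorem is needed]\label{rem:brouwer}
Each case of Theorem~\ref{thm:main} implies Theorem~\ref{thm:brouwer}. Let $f$ be a continuous self-map of the closed unit ball of $\R^n$, extended by $f(y):=f(y/\norm{y})$ for $\norm{y}>1$. Fix $a\in\R^n$ with $\norm{a}=3$ and set
\[
 T(x):=x-\min\{2,\norm{x}\}\,f(x-a).
\]
Being a continuous map on $\R^n$, $T$ satisfies all of (Z1)--(Z4). It is star-monotone at $0$ because $\norm{T(x)-x}\leq\norm{x}$. A solution of $x+T(x)=2a$ satisfies
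\[
 x-a=\tfrac12\min\{2,\norm{x}\}\,f(x-a).
\]
Hence $\norm{x-a}\leq1$, so $\norm{x}\geq2$, and $x-a$ is a fixed point of $f$.
\end{remark}

\subsection{A Condition on One Sphere and Star Hypomonotone Operators}

The second assertion below is the surjectivity statement of \cite[Corollary~3.12]{BLY}. There it is obtained by going through the cases again; here it amounts to choosing a radius.

\begin{corollary}\label{cor:sphere}
Let $T:H\rightrightarrows H$ have nonempty closed convex values and satisfy one of \textnormal{(Z1)--(Z4)}.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item If \eqref{eq:sphere} holds for some $p,x^\ast\in H$ and $c,R>0$, then \eqref{eq:step} has a solution in $\overline B(x^\ast,R)$.
 \item If $T$ is star $\gamma$-hypomonotone at some $x^\ast\in H$ and $0<c<1/\gamma$, then $\ran(\Id+cT)=H$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a): Steps 1--3 use star monotonicity and the choice of $R$ only through \eqref{eq:sphere}.

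(b): For any $p\in H$, the inner product in \eqref{eq:sphere} is at most $R\norm{p-x^\ast}-(1-c\gamma)R^2$. This is negative for large $R$, so (a) applies.
\end{proof}

For single-valued operators, statements like (a) are classical. In the compact case they go back to Krasnosel'ski\u{\i} and Altman (see \cite[Section~1.2]{HT}), and for bounded operators of type $M$ to Br\'ezis \cite[Theorem~19]{Brezis}.

\section{Conclusions}\label{sec:concl}

The four cases of the Brito--Lara--Yuan theorem have a common proof. Star monotonicity gives a sign condition on a sphere, and Brouwer's theorem turns it into Galerkin solutions, after a continuous selection in the lower semicontinuous cases. The identity \eqref{eq:key} then shows, through compactness or through Condition $(M)$, that every weak cluster point of these solutions is a proximal step.

\end{document}
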